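# The price of bias reduction in distribution function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** An estimator of a distribution function is *order preserving* if increasing an observation never increases the estimate. For random samples on $[0,1]$, we show that no such estimator, linear or not, can uniformly improve on the mean integrated squared error of the empirical distribution function by more than $O(n^{-4/3})$, even if the density is known to be a cubic polynomial. For polynomial densities with a given bound on $\int f'^2$, the best constant tends, as the degree grows, to that of the uniform kernel. On Sobolev classes of integer order $s\ge3$, we find the exact order of the best improvement as a function of the amount by which order preservation may fail. The same method shows that the Epanechnikov kernel is asymptotically minimax, on polynomial classes of growing degree, among all density estimators that do not decrease when an observation approaches the point of estimation.

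**Keywords** Bias reduction · Information inequality · Optimal kernel · Order preservation · Second order minimax risk

## 1 Introduction

Smoothing the empirical distribution function $F_n$ with a nonnegative kernel lowers its mean integrated squared error (MISE) by an amount of order $n^{-4/3}$; see Azzalini (1981) and Reiss (1981). Jones (1990) showed that the uniform kernel gives the best constant. Kernels with negative values can gain more (Falk 1983; Berg and Politis 2009; Chacón et al. 2014), and Golubev and Levit (1996) found the best gain of unrestricted estimators over smoothness classes.

Much work has aimed at reducing bias while keeping the virtues of positive weights. Following Choi and Hall (1998), Kim et al. (2006) lowered the bias from $O(h^2)$ to $O(h^4)$, where $h$ is the bandwidth, by a convex combination of a kernel estimator and two of its tangent lines. Terrell and Scott (1980), Abramson (1982) and Jones et al. (1995) gave nonlinear, nonnegative density estimators with bias $O(h^4)$. An estimated distribution function can also be made increasing at no cost in MISE (Chernozhukov et al. 2009). It may therefore seem that the limitation of nonnegative kernels disappears once nonlinear estimators are admitted, and that the classical optimal kernels are optimal only within an artificial class (cf. Tsybakov 2009, Sect. 1.2.4).

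However, nonnegative kernels have a second virtue. If an observation is increased, the estimated probability of exceeding any given level does not go down. In this paper we show that no nonlinear device can combine this property with the benefit of bias reduction. For order preserving estimators the worst-case gain is $O(n^{-4/3})$ already in the three-parameter model of cubic densities on $[0,1]$. In polynomial models of growing degree, Jones's constant is optimal among all such estimators. We then measure the failure of order preservation by a number $\varepsilon\in[0,1]$, and find the order of the best gain for every $n$, $\varepsilon$ and integer Sobolev smoothness $s\ge3$. Finally, we prove the corresponding nonlinear optimality of the kernel of Epanechnikov (1969).

The closest earlier barriers known to us are deterministic. They are the limited accuracy of positive linear operators (Korovkin 1960), and that of monotone difference schemes, both linear (Godunov 1959) and nonlinear (Harten et al. 1976). The kernel optimality results cited above compare kernel estimators only. Unrestricted minimax bounds cannot give our results, since our polynomial models have fixed finite dimension. Our proofs use the projection of Hájek (1968), the integration by parts behind the van Trees inequality (Gill and Levit 1995; Golubev and Levit 1996), and high-dimensional priors in the spirit of Pinsker (1980). The new step uses order preservation to replace a perturbation lying outside the model by a minorant lying inside it.

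Section 2 gives definitions. The theorems are stated in Sect. 3, and estimators attaining the bounds are constructed in Sect. 4. Section 5 contains concluding remarks. The bounds for arbitrary estimators are proved in the Appendix.

## 2 Kernel estimators and order preservation

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$ on $[0,1]$. An estimator $T(x)=T(x;X_1,\dots,X_n)$ is a jointly measurable function, bounded for each $n$. Its gains over $F_n$ are
$$
g(x)=\frac{F(x)\{1-F(x)\}}{n}-E\{T(x)-F(x)\}^2,\qquad G_n(T,F)=\int_0^1g(x)\,dx .
$$
Throughout, $p=F(x)$, $w(u)=u(1-u)$, and $U_h$ is the uniform distribution on $[-h,h]$. We write $a\asymp b$ if $a/b$ stays between positive constants.

Kernel estimators have the form
$$
T(x)=\int F_n(x+u)\,\mu(du), \tag{1}
$$
where $\mu$ is a finite signed measure. Suppose that $x+\operatorname{supp}\mu\subset[0,1]$ and that $f$ and $f'$ are bounded. Taylor's formula gives
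$$
n\operatorname{Cov}\{F_n(x+u),F_n(x+v)\}=p(1-p)+(\tfrac12-p)f(x)(u+v)-\tfrac12f(x)|u-v|+O(u^2+v^2). \tag{2}
$$
Hence, if $\mu$ has mass one, mean zero and bounded total variation,
$$
n\operatorname{Var}T(x)=p(1-p)-f(x)\gamma(\mu)+O\Big(\int u^2|\mu|(du)\Big), \tag{3}
$$
where $\gamma(\mu)=\frac12\iint|u-v|\,\mu(du)\mu(dv)$. In particular, $\gamma(U_h)=h/3$.

We call $T$ *order preserving* if $T(x)$ is nonincreasing in each $X_i$, for every $x$. Examples are (1) with $\mu\ge0$, Bernstein estimators, the polygon through the order statistics, and the least concave majorant of $F_n$. The class is closed under maxima, minima, medians, convex combinations and bootstrap averaging.

To measure departures from this property, put
$$
\psi_{F,x}(y)=\sum_{i=1}^nE_F\,T(x;X_1,\dots,X_{i-1},y,X_{i+1},\dots,X_n). \tag{4}
$$
The *reversal* of $T$ on a class $\mathcal F$ is the supremum, over $F\in\mathcal F$ and $x\in[0,1]$, of the positive variation (total increase) of $\psi_{F,x}$. Order preserving estimators have reversal zero. For $T=F_n$, the function (4) has a single downward step of height one, which sets the scale. For (1), it equals $\mu([y-x,\infty))$ plus a constant, so its total increase is at most the mass of the negative part of $\mu$.

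The estimator of Kim et al. (2006), built from a symmetric, absolutely continuous kernel $K$ with compact support, is $\int F_n(x+hu)K^*(u)\,du$. Here
$$
K^*(u)=\frac{K(u)+\lambda\{K(u-l)+lK'(u-l)\}+\lambda\{K(u+l)-lK'(u+l)\}}{1+2\lambda},
$$
with $\lambda>0$ and $l$ chosen so that $\int u^2K^*=0$. Thus $K^*$ takes negative values, and the estimator is not order preserving although the combination is convex. We also note that, by (3), its leading variance term is $p(1-p)/n$. The factor $(2\lambda^2+1)/(2\lambda+1)^2$ printed in their Theorem 1 should be one. Their conclusion about the order of the variance is unaffected.

## 3 The main results

Let $\mathcal P_d$ be the class of distributions on $[0,1]$ whose density is a polynomial of degree at most $d$. For an integer $s\ge2$ and $R>0$, let $\mathcal S_s(R)$ be the class of distributions on $[0,1]$ with a density, such that $F^{(s-1)}$ is absolutely continuous on $[0,1]$ and $\int_0^1(F^{(s)})^2\le R$.

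**Theorem 1** *Let $R>0$, $c(R)=\frac14(3/R)^{1/3}$ and*
$$
\Gamma_{n,d}=\sup_T\ \inf_{F\in\mathcal P_d\cap\mathcal S_2(R)}G_n(T,F),
$$
*where the supremum is over all order preserving estimators.*

(a) *If $d\le2$, then $\Gamma_{n,d}\asymp n^{-1}$.*

(b) *If $d\ge3$, then*
$$
c(R)\le\liminf_{n\to\infty}n^{4/3}\Gamma_{n,d}\le\limsup_{n\to\infty}n^{4/3}\Gamma_{n,d}<\infty .
$$

(c) *We have*
$$
\lim_{d\to\infty}\limsup_{n\to\infty}n^{4/3}\Gamma_{n,d}=c(R).
$$

*For every $d$, the uniform kernel with $h=\{3/(nR)\}^{1/3}$, replaced by $F_n$ within $h$ of the endpoints, guarantees the gain $\{c(R)+o(1)\}n^{-4/3}$.*

The next theorem says how much order preservation must be given up in order to do better.

**Theorem 2** *Let $s\ge3$ be an integer and $R>0$. For all $n\ge1$ and $0\le\varepsilon\le1$,*
$$
\sup_T\ \inf_{F\in\mathcal S_s(R)}G_n(T,F)\asymp
\begin{cases}
n^{-4/3}, & \varepsilon\le n^{-2/3},\\[2pt]
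\varepsilon^{(s-2)/(2s-1)}\,n^{-2s/(2s-1)}, & \varepsilon\ge n^{-2/3},
\end{cases}
$$
*where the supremum is over all estimators with reversal at most $\varepsilon$ on $\mathcal S_s(R)$. The constants depend only on $s$ and $R$.*

Call an estimator $T(x)$ of $f(x)$ *monotone* if it does not decrease when one observation is moved towards $x$ without crossing $x$. Histograms with fixed bins, estimators with a fixed kernel that is unimodal about zero, and (truncated) nearest neighbor estimators are monotone.

**Theorem 3** *Let $R>0$, $c^*(R)=\frac34(R/15)^{1/5}$ and*
$$
M_{n,d}=\inf_T\ \sup_{F\in\mathcal P_d\cap\mathcal S_3(R)}E\int_0^1\{T(x)-f(x)\}^2dx,
$$
*where the infimum is over all monotone density estimators. For every $d\ge4$,*
$$
0<\liminf_{n\to\infty}n^{4/5}M_{n,d}\le\limsup_{n\to\infty}n^{4/5}M_{n,d}\le c^*(R),
$$
*and $\lim_{d\to\infty}\liminf_{n\to\infty}n^{4/5}M_{n,d}=c^*(R)$. The upper bound is achieved by the Epanechnikov kernel with $h=\{15/(nR)\}^{1/5}$, modified near the endpoints.*

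*Remark 1* In Theorems 1 and 3 the degree is fixed while $n\to\infty$, and the estimator may use the model. Without the order constraints, the gain in Theorem 1 is of order $n^{-1}$ for every $d$ (see Sect. 4), and projection on Legendre polynomials has risk $O(n^{-1})$ in Theorem 3. The nonparametric rates are therefore caused by the constraints alone. Boundedness of $T$ is no restriction in these two theorems, because truncation preserves the constraints and, at a suitable level, does not increase the risk.

*Remark 2* For $s=4$ and $\varepsilon\ge n^{-2/3}$, the best gain is of order $\varepsilon^{2/7}n^{-8/7}$. The full fourth order gain $n^{-8/7}$ thus requires a reversal bounded away from zero. The bias constant of Kim et al. (2006) grows like $1/\lambda$ as the weight of the tangent lines tends to zero, and this suggested looking for a general trade-off.

*Remark 3* The barrier is not a boundary effect, since Lemma 4 below bounds the gain at each interior point. Also, increasing transformations preserve order. With $\Phi$ the standard normal distribution function, Theorem 1 therefore holds for the distributions $F\circ\Phi$ when the squared error is integrated against $d\Phi$. These have analytic densities on the whole line.

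## 4 Estimators attaining the bounds

In the first three constructions, $T(x)=F_n(x)$ wherever $T(x)$ is not otherwise defined.

**The uniform kernel.** Use (1) with $\mu=U_h$ for $h\le x\le1-h$. The bias is $h^2f'(x)/6+O(h^4)$, uniformly on $\mathcal P_d$. By (3), for $F\in\mathcal P_d\cap\mathcal S_2(R)$,
$$
G_n(T,F)\ge\frac h{3n}-\frac{Rh^4}{36}-O\Big(\frac{h^2}n+h^6\Big).
$$
For $h^3=3/(nR)$ the main terms equal $h/(4n)=c(R)n^{-4/3}$. This proves the lower bounds in Theorem 1(b) and (c).

**Quadratic densities.** If $F\in\mathcal P_2$, then $\{F(u)-u\}/w(u)$ is linear. For $1/4\le x\le3/4$ and $h\le1/8$, the order preserving estimator
$$
T(x)=x+w(x)\int\frac{F_n(x+u)-x-u}{w(x+u)}\,U_h(du)
$$
is therefore unbiased. Its weight measure $\mu$ has mass $1+O(h^2)$, first moment $O(h^2)$, and $\gamma(\mu)=h/3+O(h^2)$. By (2), $ng(x)=hf(x)/3+O(h^2)$. By compactness, $\int_{1/4}^{3/4}f$ is bounded away from zero on $\mathcal P_2$. A small fixed $h$ thus gives $G_n\ge c/n$ with $c>0$. Since always $G_n\le1/(4n)$, Theorem 1(a) follows.

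**A small correction at a large bandwidth.** We use a generalized jackknife (Schucany and Sommers 1977). Let $h\le H/2$, $h_0=h$, and $h_j=jH$ for $1\le j\le s$. For $sH\le x\le1-sH$, use (1) with
$$
\mu=\sum_{j=0}^s\lambda_jU_{h_j},\qquad \lambda_j=\prod_{i\ne j}\frac{h_i^2}{h_i^2-h_j^2}.
$$
By Lagrange interpolation, $\mu$ has mass one and vanishing moments of orders $1,\dots,s$. Also $\lambda_0=1+O(h^2/H^2)$ and $\lambda_j=O(h^2/H^2)$ for $j\ge1$. Hence the reversal is $O(h^2/H^2)$, and
$$
\gamma(\mu)=h/3+O(h^2/H),\qquad \int u^2d|\mu|=O(h^2),\qquad \int|u|^sd|\mu|=O(h^2H^{s-2}).
$$
By Taylor's formula and Minkowski's inequality, the integrated squared bias is $O(h^4H^{2s-4})$ on $\mathcal S_s(R)$. For $s\ge3$, both $f$ and $f'$ are uniformly bounded on this class. So if $H$ and $h/H$ are below suitable constants, (3) gives
$$
G_n(T,F)\ge\frac h{12n}-Ch^4H^{2s-4}.
$$

For $\varepsilon\ge n^{-2/3}$, take $h=c_2(\varepsilon^{s-2}/n)^{1/(2s-1)}$ and $H=h/(c_1\sqrt\varepsilon)$. Then $H\le c_2/c_1$, and the last term is $Cc_1^{4-2s}c_2^{2s-1}h/n$. Choosing first $c_1$ and then $c_2$ small gives reversal at most $\varepsilon$ and gain at least $h/(24n)$. For $\varepsilon\le n^{-2/3}$, use $U_h$ with $h$ a small multiple of $n^{-1/3}$. This proves the lower bound in Theorem 2.

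On $\mathcal P_d$, the same construction with $s>d$ is unbiased. Keeping $h$ and $H$ fixed then gives the gain of order $n^{-1}$ mentioned in Remark 1.

**The Epanechnikov kernel.** Let $K(z)=\frac34(1-z^2)_+$. Estimate $f(x)$ with kernel $K$ and bandwidth $\min(h,x,1-x)$, and use the value zero within $1/n$ of the endpoints. This estimator is monotone. On $\mathcal P_d\cap\mathcal S_3(R)$ its MISE is at most
$$
\frac3{5nh}+\frac{Rh^4}{100}+O\Big(\frac{\log n}n+h^5\Big).
$$
For $h^5=15/(nR)$ this is $\{c^*(R)+o(1)\}n^{-4/5}$, which is the upper bound in Theorem 3.

## 5 Concluding remarks

Bias reduction can be reconciled with an estimate that is itself a distribution function. It cannot deliver a uniformly higher order of gain while the estimate responds monotonically to the data. Under that requirement, and its analogue for densities, the uniform and Epanechnikov kernels are optimal against nonlinear competitors, in the limiting sense of Theorems 1 and 3.

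The results are minimax statements, and they do not exclude superefficiency at individual distributions. Estimators with data-driven bandwidths are generally not order preserving, and they are covered only by Theorem 2, through their reversal. We have not determined the best constants for a fixed degree $d$, or the constants in Theorem 2.

## Appendix

The letter $C$ denotes a constant that may change from line to line.

### Preliminary lemmas

Let $\varphi_1,\dots,\varphi_N$ be $C^1$ functions on $[0,1]$ vanishing at both endpoints, and put
$$
F_\theta(u)=u+\sum_i\theta_i\varphi_i(u).
$$
Let $\pi$ be a compactly supported $C^1$ prior density, on whose support $1/2\le f_\theta\le3/2$. For $P_\theta=\sum_iv_i(\theta)\varphi_i$, with each $v_i$ a polynomial in $\theta$, write
$$
\delta(P)=\pi^{-1}\sum_i\partial_i(\pi v_i).
$$
We usually omit the subscript $\theta$.

**Lemma 1** *Fix $x\in(0,1)$. Let $A=A_\theta$ be a Lipschitz function on $[0,1]$, measurable in $\theta$ and vanishing at both endpoints. Assume one of the following on the support of $\pi$.*

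(i) *$r=2$, $T$ has reversal at most $\varepsilon$, and $P\le A$.*

(ii) *$r=3$, $\varepsilon=0$, $T$ is a monotone density estimator, and $(u-x)\{A(u)-P(u)\}\ge0$ for all $u$.*

*Then*
$$
E_\pi E_\theta\{T(x)-F^{(r-2)}(x)\}^2\ge\frac1nE_\pi\Big[2P^{(r-2)}(x)-\int_0^1\frac{A'^2}f-2\varepsilon\|A-P\|_\infty\Big]-\frac{E_\pi\delta(P)^2}{n^2}. \tag{5}
$$

*Proof* Let $\psi=\psi_{F,x}$ and $S=n^{-1}\sum_iA'(X_i)/f(X_i)$. Then $ES=0$, and $\operatorname{Var}\{T(x)-S\}\ge0$ reads
$$
n\operatorname{Var}T(x)\ge2\int\psi A'-\int A'^2/f .
$$
The function $\psi$ has bounded variation, and
$$
\int\psi\,(A-P)'=-\int(A-P)\,d\psi\ge-\varepsilon\|A-P\|_\infty .
$$
In case (i) this holds because $A-P\ge0$. In case (ii) it holds because $\psi$ is nondecreasing on $[0,x]$ and nonincreasing on $[x,1]$.

The bias $b(\theta)=E_\theta T(x)-F_\theta^{(r-2)}(x)$ is a polynomial in $\theta$. Differentiating the product density gives
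$$
v\cdot\nabla b=\int\psi P'-P^{(r-2)}(x).
$$
The mean squared error is therefore at least $n^{-1}$ times the square bracket in (5), plus $b^2+2n^{-1}v\cdot\nabla b$. Integration by parts gives
$$
E_\pi\{b^2+2n^{-1}v\cdot\nabla b\}=E_\pi\{b^2-2n^{-1}b\,\delta(P)\}\ge-n^{-2}E_\pi\delta(P)^2 .\qquad\square
$$

For distribution functions we always make the following choice of $A$. Given $0<h\le\min(p,1-p)$, with $h$ not depending on $\theta$, put
$$
A(u)=a\{F(u)\},\qquad a(t)=\min(p,t)-pt-\frac{(h-|t-p|)_+^2}{4h}. \tag{6}
$$
The derivative $a'$ equals $1-p$ to the left of $p-h$, equals $-p$ to the right of $p+h$, and is linear in between. It follows that
$$
A(x)=p(1-p)-\frac h4,\qquad A'(x)=(\tfrac12-p)f(x),\qquad \int\frac{A'^2}f=\int a'^2=p(1-p)-\frac h3, \tag{7}
$$
and
$$
0\le A\le\tfrac94w,\qquad |A'|\le\tfrac32,\qquad |A''|\le\frac{f^2}{2h}+|f'| . \tag{8}
$$
If $P\le A$ and $P(x)=A(x)$, then (5) and (7) give the basic bound
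$$
E_\pi g(x)\le\frac h{6n}+\frac{2\varepsilon}nE_\pi\|A-P\|_\infty+\frac{E_\pi\delta(P)^2}{n^2}. \tag{9}
$$

Let $\pi_{N,\nu,\rho}$ be the density on $\mathbb R^N$ proportional to $(1-|\theta|^2/\rho^2)_+^\nu$, where $\nu\ge3$.

**Lemma 2** *Let $\pi=\pi_{N,\nu,\rho}$. If $v$ is constant, then*
$$
E_\pi\delta(P)^2=\frac{\nu(N+2\nu)}{(\nu-1)\rho^2}\,|v|^2. \tag{10}
$$
*If $\nu=N+3$ and $v$ is any polynomial field, with Jacobian matrix $Dv$, then*
$$
E_\pi\delta(P)^2\le\sup_{|\theta|\le\rho}\big|\operatorname{tr}\{(Dv)^2\}\big|+9\nu\rho^{-2}\sup_{|\theta|\le\rho}|v|^2. \tag{11}
$$

*Proof* The variable $B=|\theta|^2/\rho^2$ has the $\mathrm{Beta}(N/2,\nu+1)$ distribution. We have $|\nabla\log\pi|^2=4\nu^2\rho^{-2}B(1-B)^{-2}$ and
$$
E\{B(1-B)^{-2}\}=\frac{(N/2)(N/2+\nu)}{\nu(\nu-1)}.
$$
Rotational symmetry now gives (10).

For general $v$, integration by parts gives $E\delta(P)^2=-E\{v\cdot\nabla\delta(P)\}$. Combining this with $\int\operatorname{div}\{\pi(Dv)v\}=0$ yields
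$$
E\delta(P)^2=E\operatorname{tr}\{(Dv)^2\}-E\{v^{\mathsf T}(\nabla^2\log\pi)v\}.
$$
There are no boundary terms, since $\nu\ge3$. The Hessian has norm at most $4\nu\rho^{-2}(1-B)^{-2}$. For $\nu=N+3$,
$$
E(1-B)^{-2}=\frac{(N/2+\nu)(N/2+\nu-1)}{\nu(\nu-1)}\le\frac94 .
$$
This proves (11). $\square$

**Lemma 3** *Let $\omega(z)=z^i(1-z)^j$ with integers $i,j\ge1$. Let $z_0\in(0,1)$ and $0<k\le\omega_0:=\omega(z_0)$. Suppose that $D$ has a Lipschitz derivative on $[0,1]$, and that $|D|\le C_1\omega$, $|D'|\le C_1$ and $|D''|\le C_1/k$. Put*
$$
\alpha=\frac{D(z_0)}{\omega_0},\qquad \beta=\frac{D'(z_0)-\alpha\omega'(z_0)}{\omega_0}.
$$
*There is $C_2$, depending only on $C_1$, $i$ and $j$, such that*
$$
\Lambda(z)=\omega(z)\Big\{\alpha+\beta(z-z_0)-\frac{C_2(z-z_0)^2}{k\omega_0}\Big\}
$$
*satisfies $\Lambda\le D$ on $[0,1]$ and $\Lambda(z_0)=D(z_0)$. The coefficients of $\Lambda$ are $O\{1/(k\omega_0)\}$.*

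*Proof* We have $|\alpha|\le C$ and $|\beta|\le C/\omega_0$. The function $L(z)=\omega(z)\{\alpha+\beta(z-z_0)\}$ has the same value and slope as $D$ at $z_0$, and $|L''|\le C/k$. Hence $|D-L|\le C(z-z_0)^2/k$, which suffices where $\omega(z)\ge\omega_0/2$. Elsewhere $|z-z_0|\ge\omega_0/C$, and so
$$
|D-L|\le C\omega(z)\Big(1+\frac{|z-z_0|}{\omega_0}\Big)\le\frac{C\omega(z)(z-z_0)^2}{\omega_0^2}\le\frac{C\omega(z)(z-z_0)^2}{k\omega_0}.\qquad\square
$$

### Proof of Theorem 1

By Sect. 4, only the upper bounds in (b) and (c) remain. For $r\in\{2,3\}$, let $V_0$ be the space of products of $w$ with polynomials of degree at most $r$, and fix a basis of it. We use polynomial families whose first $r+1$ functions $\varphi_i$ are this basis. The priors have the form $\pi=\pi_0\otimes\pi_1$, where $\pi_0=\pi_{r+1,3,\rho_0}$ governs these first coordinates. The factor $\pi_1$ may be absent. The case $r=3$ is needed only for Theorem 3.

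**Lemma 4** *Let $r=2$. There is $C_0$, depending only on $\pi_0$, such that for all sufficiently large $n$ (depending on the family and on $\pi$), all $x\in(0,1)$ and all order preserving $T$,*
$$
E_\pi g(x)\le C_0\,n^{-4/3}w(x)^{-2/3}.
$$

*Proof* Put $h=\{nw(x)^2\}^{-1/3}$. We must show that $E_\pi g(x)\le C_0h/n$. If $h>w(x)/2$, this follows from $g(x)\le p(1-p)/n\le9w(x)/(4n)$.

Otherwise $h\le\min(p,1-p)$ and $h\le n^{-1/5}$. For large $n$, (8) shows that Lemma 3 applies with $D=A$, $\omega=w$, $z_0=x$, $k=h$ and $C_1=3$. Take $P=\Lambda\in V_0$. Its coefficients are $O[1/\{hw(x)\}]$. By (7), they are polynomials in $\theta$, and their derivatives in the first three coordinates are $O\{w(x)^{-2}\}=O[1/\{hw(x)\}]$. Only these derivatives and the score of $\pi_0$ enter $\delta(P)$. Therefore
$$
E_\pi\delta(P)^2\le C\{hw(x)\}^{-2}=Cnh,
$$
with $C$ depending only on $\pi_0$. Now apply (9) with $\varepsilon=0$. $\square$

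For small $\rho_0$, the prior $\pi_0$ alone is supported in $\mathcal P_3\cap\mathcal S_2(R)$. The infimum of the gain is at most its prior mean, and $w^{-2/3}$ is integrable. Thus Lemma 4 proves (b).

For (c), we need a perturbation that vanishes to order $r$ at $x$, has the sign of $(u-x)^r$, and has nearly the least possible value of $E_\pi\delta^2$.

**Lemma 5** *Let $r\in\{2,3\}$, $R>0$ and $0<\eta\le1/2$. There is a choice of $\pi_0$ with the following property. For every compact interval $I\subset(0,1)$, there are a polynomial family and a prior $\pi=\pi_0\otimes\pi_1$ on whose support $F\in\mathcal S_r(R)$ and $|f-1|\le\eta$. Moreover, for each $x\in I$ there is a linear combination $Q_x$ of the $\varphi_i$, not depending on $\theta$, such that*
$$
Q_x(u)=(u-x)^rw(u)B_x(u),\qquad w(x)B_x(x)\ge1, \tag{12}
$$
*with $B_x(u)$ continuous and positive on $I\times[0,1]$, and*
$$
E_\pi\delta(Q_x)^2\le(1+\eta)(r!)^2/R. \tag{13}
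$$

*Proof* Choose $\rho<\sqrt R$ with $R/\rho^2<1+\eta$. Choose $\rho_0$ so small that every $\varphi\in V_0$ with coefficients in the support of $\pi_0$ satisfies $\|\varphi'\|_\infty\le\eta/2$ and $\|\varphi^{(r)}\|_2\le(\sqrt R-\rho)/2$. These choices do not involve $I$.

Let $e_1,\dots,e_{2m}$ be the functions $\sqrt2\cos2\pi ju$ and $\sqrt2\sin2\pi ju$ for $m<j\le2m$. There are polynomials $\chi_i$, vanishing at $0$ and $1$, with
$$
\|\chi_i^{(r)}-e_i\|_\infty\le m^{-2},\qquad \|\chi_i^{(k)}\|_\infty\le C/m\quad(0\le k<r).
$$
To obtain them, take the periodic $r$-fold antiderivative of $e_i$ that vanishes at $0$, approximate it in $C^r$ by a polynomial, and correct the end values by a linear function.

Add the $\chi_i$ to the family, with $\pi_1=\pi_{2m,\nu,\rho}$ and $\nu=\lceil\sqrt m\rceil+2$. If their coefficient vector has norm at most $\rho$, then
$$
\Big\|\sum\theta_i\chi_i'\Big\|_\infty=O(m^{-1/2}),\qquad \Big\|\sum\theta_i\chi_i^{(r)}\Big\|_2\le\rho+O(m^{-3/2}).
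$$
The support conditions therefore hold for large $m$.

Put $Z_x=r!\,(2m)^{-1}\sum_ie_i(x)\chi_i$. Its derivatives of orders $0,\dots,r-1$ are $O(1/m)$, and
$$
Z_x^{(r)}(u)=\frac{r!}m\sum_{j=m+1}^{2m}\cos2\pi j(u-x)+O(m^{-2}).
$$
Let $Y_x$ be the product of $w$ and a polynomial of degree less than $r$ that matches the derivatives of orders $0,\dots,r-1$ of $Z_x$ at $x$. Its coefficients are $O(1/m)$, uniformly for $x\in I$. By polynomial division,
$$
Z_x(u)-Y_x(u)=(u-x)^rw(u)\tilde B_x(u),
$$
with $\tilde B$ jointly continuous. Taylor's formula gives
$$
w(u)\tilde B_x(u)=\frac rm\sum_{j=m+1}^{2m}\int_0^1(1-t)^{r-1}\cos\{2\pi jt(u-x)\}\,dt+O(1/m).
$$
At $u=x$ the right side is $1+O(1/m)$. Each integral is nonnegative. Indeed, with $y=2\pi j(u-x)$, it equals $(1-\cos y)/y^2$ for $r=2$ and $2(y-\sin y)/y^3$ for $r=3$.

It follows that $\tilde B_x(u)\ge-C/m$ for $u$ in a fixed compact neighborhood of $I$ in $(0,1)$. Outside that neighborhood the same bound follows from $|Z_x-Y_x|\le Cw/m$. Thus, for any fixed $\kappa>0$ and all large $m$,
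$$
Q_x(u)=Z_x(u)-Y_x(u)+\kappa\,w(u)(u-x)^r/w(x)
$$
satisfies (12) with $B_x=\tilde B_x+\kappa/w(x)>0$.

The coefficient vector of $Z_x$ has squared norm $(r!)^2/(2m)$. By (10), $E\delta(Z_x)^2\to(r!)^2/\rho^2$ as $m\to\infty$. The rest of $Q_x$ lies in $V_0$. Since the two prior scores are independent and centered, it adds at most $C(\kappa+1/m)^2$, with $C$ depending only on $\pi_0$ and $I$. Taking $\kappa$ small and then $m$ large gives (13). $\square$

Fix $\eta$ and $I$, and take the family of Lemma 5 with $r=2$. For $x\in I$ and small $h$, let $A$ be as in (6). Let $L$ be the product of $w$ and a linear function that has the same value and slope as $A$ at $x$. By (7), the coefficients of $L$ and their $\theta$-derivatives are bounded, uniformly in $x\in I$ and $h$. Put
$$
P=L-\frac{(1+\eta)^3}{4h}Q_x .
$$

We claim that $P\le A$ for all small $h$, uniformly in $x\in I$ and $\theta\in\operatorname{supp}\pi$. By (12), there is $\xi>0$ such that $Q_x(u)\ge(1+\eta)^{-1/2}(u-x)^2$ for $|u-x|\le\xi$. By (8),
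$$
A(u)-L(u)\ge-\Big\{\frac{(1+\eta)^2}{4h}+C\Big\}(u-x)^2,
$$
which proves the claim for $|u-x|\le\xi$. For $|u-x|>\xi$, it follows from $A-L\ge-Cw$ and $Q_x\ge w/C$.

Clearly $P(x)=A(x)$. Since $E\delta(L)^2$ is bounded, (13) gives $E\delta(P)^2\le(1+\eta)^8/(4Rh^2)$ for small $h$. Take $h^3=3/(nR)$ in (9). For large $n$, all $x\in I$ and all order preserving $T$,
$$
E_\pi g(x)\le\frac h{6n}+(1+\eta)^8\frac h{12n}\le(1+\eta)^8c(R)\,n^{-4/3}.
$$
Use Lemma 4 outside $I$. For every $d$ large enough that $\mathcal P_d$ contains the support of $\pi$,
$$
\limsup_{n\to\infty}n^{4/3}\Gamma_{n,d}\le(1+\eta)^8c(R)+C_0\int_{[0,1]\setminus I}w^{-2/3}.
$$
The constant $C_0$ does not depend on $I$. Letting $d\to\infty$, then $I\uparrow(0,1)$, and then $\eta\downarrow0$ proves (c). $\square$

### Proof of Theorem 2

Only the upper bound remains. All constants in this proof depend only on $s$ and $R$. The class of estimators grows with $\varepsilon$, and the two rates agree at $\varepsilon=n^{-2/3}$, so we may assume $\varepsilon\ge n^{-2/3}$. Put
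$$
h=(\varepsilon^{s-2}/n)^{1/(2s-1)},\qquad H=1/\lceil\sqrt\varepsilon/h\rceil .
$$
Since $h\le\sqrt\varepsilon\le1$, we have
$$
h\le2H,\qquad \varepsilon H^2\le h^2,\qquad nh^3H^{2s-4}\asymp1. \tag{14}
$$

*The prior.* Divide $[0,1]$ into cells of length $H$. Let $V$ consist of the $C^{s-1}$ functions that vanish at $0$ and $1$ and are polynomials of degree at most $2s+2$ on each cell. Its dimension $N$ is at most $C/H$. Let $(\varphi_i)$ be an orthonormal basis of $V$ for the norm $\|\varphi\|_{(s)}^2=\sum_{k=0}^s\|\varphi^{(k)}\|_2^2$, and let $\pi=\pi_{N,N+3,\rho}$.

For a small constant $\rho$, the support lies in $\mathcal S_s(R)$ and satisfies $1/2\le f\le3/2$. Markov's inequality for polynomials, applied on each cell, gives
$$
\|F^{(k)}\|_\infty\le CH^{1-k},\qquad \|\varphi^{(k)}\|_\infty\le CH^{-k}\|\varphi\|_\infty\qquad(1\le k\le s,\ \varphi\in V). \tag{15}
$$

*The local bandwidth.* Fix $x\in(0,1)$. Let $J=[u_0,u_1]$ be the union of a cell containing $x$ and the cells adjacent to it. Put $\ell=u_1-u_0\in[H,3H]$, $z=(u-u_0)/\ell$ and $z_0=(x-u_0)/\ell$. Let $\omega(z)=z^i(1-z)^j$, where $i=1$ if $u_0=0$ and $i=s$ otherwise, and $j=1$ if $u_1=1$ and $j=s$ otherwise. We have $z_0\ge1/3$ when $u_0>0$, and $z_0\le2/3$ when $u_1<1$. Therefore
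$$
\omega_0:=\omega(z_0)\asymp\min\{1,w(x)/H\},\qquad \int_0^1\omega_0^{-2/3}\,dx\le C. \tag{16}
$$

Put $h_x=c_0h\omega_0^{-2/3}$. By (14) and (16), we can fix $c_0>0$ so small that
$$
h_x\le H\omega_0/12 \tag{17}
$$
whenever $w(x)\ge H$. We shall prove that $E_\pi g(x)\le Ch_x/n$ for every $x$. By (16), integration over $x$ then gives the required bound $Ch/n$.

If (17) fails, then $w(x)<H$. In that case $w(x)\le CH\omega_0\le Ch_x$, and the bound follows from $g(x)\le p(1-p)/n$. So assume (17), and define $A$ by (6) with bandwidth $h_x$.

*The minorant.* By (17), $2h_x\le\min(x-u_0,u_1-x)/6$. We have $A=(1-p)F$ to the left of $x-2h_x$, and $A=p(1-F)$ to the right of $x+2h_x$.

Put $\bar A(z)=\{A(u_0+\ell z)-A(u_0)\}/\ell$. Let $\Pi$ be its Hermite interpolant of degree at most $i+j-1$, with $i$ conditions at $0$ and $j$ conditions at $1$. By (8) and (15), $\Pi$ has bounded coefficients. Moreover, $D=\bar A-\Pi$ satisfies
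$$
|D'|\le C,\qquad |D''|\le C\ell/h_x,\qquad |D|\le C\omega .
$$
For the last bound, consider the endpoint $0$; the other is symmetric. If $i=1$, use $|D'|\le C$. If $i=s$, then $|D^{(s)}|\le C$ almost everywhere on $[0,1/4]$, and Taylor's formula applies there.

Apply Lemma 3 with $k=h_x/\ell\le\omega_0$, and set
$$
P(u)=\begin{cases}A(u_0)+\ell\{\Pi(z)+\Lambda(z)\},&u\in J,\\ A(u),&u\notin J.\end{cases}
$$
On $J$ this is a polynomial of degree at most $2s+2$. It joins $A$ in a $C^{s-1}$ manner at any endpoint of $J$ inside $(0,1)$. Hence $P\in V$, $P\le A$ and $P(x)=A(x)$. With $\Delta=H^2/(h_x\omega_0)$, (17) gives $\Delta\ge12H\omega_0^{-2}$, and the coefficient bound in Lemma 3 gives
$$
\|A-P\|_\infty\le C\Delta,\qquad |v|^2=\|P\|_{(s)}^2\le C+C\Delta^2H^{1-2s}\le C\Delta^2H^{1-2s}. \tag{18}
$$

*Dependence on $\theta$.* The term of $\Lambda$ containing $C_2$ does not depend on $\theta$. The rest of $P$ on $J$ is a linear function, with coefficients $O(\omega_0^{-2})$, of the quantities
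$$
A(x),\qquad \ell A'(x),\qquad \ell^kA^{(k)}(u_0),\qquad \ell^kA^{(k)}(u_1)\qquad(0\le k<s).
$$
These quantities, and the values of $A$ outside $J$, are polynomials in $\theta$. By (7) and (15), their derivatives in a direction $\varphi\in V$ are $O(\|\varphi\|_\infty)$.

Thus $Dv$, regarded as an operator on $V$ with the supremum norm, has norm at most $C\omega_0^{-2}$. Its eigenvalues obey the same bound, so
$$
\big|\operatorname{tr}\{(Dv)^2\}\big|\le CN\omega_0^{-4}\le C\Delta^2H^{-2s}.
$$
By (11) and (18), $E_\pi\delta(P)^2\le C\Delta^2H^{-2s}$.

Finally, $\Delta\asymp H^2h^{-1}\omega_0^{-1/3}$. Hence (9) and (14) give
$$
nE_\pi g(x)\le C\Big(h_x+\varepsilon\Delta+\frac{\Delta^2H^{-2s}}n\Big)\le Ch\omega_0^{-2/3}\le Ch_x .\qquad\square
$$

### Proof of Theorem 3

Only the lower bounds remain. Fix $\eta$ and $I$, and take the family of Lemma 5 with $r=3$. Let $W$ be the distribution function of the Epanechnikov kernel $K$. For $x\in I$ and small $h$, put
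$$
A(u)=W\{(u-x)/h\}-F(u).
$$
Then $A(0)=A(1)=0$. Since $\int K^2=3/5$,
$$
A'(x)=\frac3{4h}-f(x),\qquad \int\frac{A'^2}f\le\frac3{5h(1-\eta)} .
$$
Let $L$ be the product of $w$ and a quadratic that matches $A$, $A'$ and $A''$ at $x$. Its coefficients are $O(1/h)$ and their $\theta$-derivatives are bounded, so $E\delta(L)^2=O(h^{-2})$. Put
$$
P=L-\frac{1+\eta}{4h^3}Q_x .
$$

For every $z\ne0$,
$$
\frac{W(z)-\frac12-\frac34z}{z^3}\ge-\frac14 .
$$
Equality holds for $|z|\le1$. For $z>1$ the inequality is $(z-1)^2(z+2)\ge0$, and the left side is even. It follows that
$$
\frac{A(u)-L(u)}{(u-x)^3}\ge-\frac1{4h^3}-\frac Ch .
$$
By (12), $Q_x(u)/(u-x)^3\ge(1+\eta)^{-1/2}$ for $|u-x|\le\xi$, with some fixed $\xi>0$. For $|u-x|>\xi$ we have $|A-L|\le Cw/h$ and $Q_x(u)/(u-x)^3\ge w(u)/C$. Thus $(u-x)\{A(u)-P(u)\}\ge0$ on $[0,1]$ for all small $h$, uniformly in $x\in I$ and $\theta\in\operatorname{supp}\pi$.

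Since $P'(x)=A'(x)$, Lemma 1(ii) and (13) give, for small $h$ and every monotone $T$,
$$
E_\pi E_\theta\{T(x)-f(x)\}^2\ge\frac1{nh}\Big\{\frac32-\frac3{5(1-\eta)}\Big\}-\frac3n-\frac{9(1+\eta)^4}{4Rn^2h^6}. \tag{19}
$$
For $h^5=15/(nR)$, the right side is
$$
\frac1{nh}\Big\{\frac32-\frac35-\frac3{20}-O(\eta)-o(1)\Big\}=\{1-O(\eta)-o(1)\}\,c^*(R)\,n^{-4/5},
$$
with an absolute constant in $O(\eta)$. Integrate over $I$ and let $n\to\infty$. The resulting bound holds for all large $d$. Letting $d\to\infty$, then $I\uparrow(0,1)$, and then $\eta\downarrow0$ proves the limit in Theorem 3.

For fixed $d\ge4$, use $\pi_0$ alone, with $\eta=1/2$ and $I=[1/4,3/4]$. This prior is supported in $\mathcal P_4\cap\mathcal S_3(R)$. The function $Q_x(u)=w(u)(u-x)^3/w(x)$ satisfies (12), and $E\delta(Q_x)^2\le C$. The same argument gives (19) with right side
$$
\frac3{10nh}-\frac3n-\frac C{n^2h^6}.
$$
Taking $h$ to be a sufficiently large multiple of $n^{-1/5}$ gives $\liminf n^{4/5}M_{n,d}>0$. $\square$
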